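# Local Optima That No Reward Can Remove under State Abstraction

Claude

*Autonomous unpublished manuscript*

## Abstract

An expert who knows the optimal policy can help a reinforcement learning (RL) agent by rewriting its rewards. We ask whether this can always free a policy gradient agent from local optima when the agent acts through a good state abstraction. The answer is no. We construct finite environments with two actions and an exactly $Q^*$-irrelevant abstraction in which a prescribed, arbitrarily thin interval of policies cannot be crossed by gradient ascent under *any* Markov reward. In particular, no reward lets the agent improve on random guessing by more than $\epsilon$, while an $\epsilon$-change of the dynamics makes the return linear in the policy. For rewards that preserve the optimal policy, a second construction makes the local optima $\epsilon$-dense, and it survives small perturbations of the dynamics. Our key idea is an environment that evaluates a polynomial of the agent's policy without exposing any higher-degree quantity that could be rewarded. Positive results show that neither density nor robustness extends to arbitrary rewards in this setting.

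## 1 Introduction

Kamalaruban et al. [1] shape an environment using a state abstraction $\phi$ and a near-optimal abstract policy. Their expert has two goals: preserving optimal behavior and making learning easier. They prove guarantees for the first goal and test the second experimentally. Part of their motivation is that potential-based shaping [2] can leave an agent in a local optimum, and that the dynamics may then have to change [3]. However, an expert who may pay anything for any ground state-action pair is much stronger than a potential-based one. Can this expert always remove the local optima without touching the dynamics?

Tabular policy gradient with an exploratory start has no suboptimal local optima, but aggregating states can create them [4]. Their geometry is studied in [5, 6], and [7] modifies the gradient to escape them. Russo [8] bounds their suboptimality by the aggregation error of $Q^\pi$ over all abstract policies $\pi$, and remarks that controlling $Q^*$ alone seems insufficient. These works exhibit or analyze local optima of a given reward.

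On the design side, rewards can force a target policy to be optimal [9, 10], compensate for an agent's limitations [11], and speed up or slow down learning [12, 13]. Closest in spirit, Abel et al. [14] show that some sets and orderings of policies are expressed by no Markov reward. Our task is a single deterministic policy, which a reward can always express. We know of no earlier environment in which gradient ascent towards such a policy is blocked for all rewards at once.

We contribute the following:

I. We construct environments in which an arbitrarily thin interval of policies blocks ascent under every reward, of any sign or magnitude (Theorem 1).

II. We construct an open set of environments in which, under every reward that preserves the optimal policy, ascent from any starting point moves less than $\epsilon$ (Theorem 2).

III. We show that the restriction on rewards in the second result is necessary (Theorem 3). We also show that the obstruction disappears with a small change of dynamics, or with a time-dependent reward (Theorem 4).

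The results also apply to training-time attacks [9, 10], because the interval blocks movement in both directions. No fixed poisoned reward, however large, drags an ascending agent from its good side to its bad side.

## 2 Problem Statement

**Setup.** Consider a finite MDP $M=(\mathcal S\cup\{\dagger\},\mathcal A,T,R,\mu_0,\gamma)$ with $\gamma\in(0,1)$ and $\mu_0$ supported on $\mathcal S$. The state $\dagger$ is terminal: it is absorbing and involves no decision. A *reward* $\widehat R$ consists of arbitrary real numbers $\widehat R(s,a)$ and a per-step terminal payment $\widehat R(\dagger)$. Random rewards and rewards that depend on the next state reduce to this case by taking expectations.

Our negative results hold already in *one-cell environments*. Here $\mathcal A=\{0,1\}$, and $\phi$ maps all of $\mathcal S$ to one abstract state and $\dagger$ to another. An abstract policy is the probability $p\in[0,1]$ of action $1$. Let $A_a(s,s')=\gamma T(s'\mid s,a)$ for $s,s'\in\mathcal S$. The discounted occupancy is the row vector
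$$d_p=\mu_0\big(\mathrm{Id}-(1-p)A_0-pA_1\big)^{-1}.$$
The expected return, which we call the *landscape* of $\widehat R$, is the rational function
$$J_{\widehat R}(p)=\frac{\widehat R(\dagger)}{1-\gamma}+\sum_{s\in\mathcal S}d_p(s)\Big[(1-p)\widehat R(s,0)+p\widehat R(s,1)-\widehat R(\dagger)\Big].\tag{1}$$

The original reward is always $R(s,a)=a$ and $R(\dagger)=1$. Then $V^*=1/(1-\gamma)$ and $Q^*(s,a)=a+\gamma V^*$. So $\phi$ is exactly $Q^*$-irrelevant [15], the action gap is $1$, and the unique optimal policy $\pi^*$ always plays $1$.

An environment is *$\tau$-leaky* if every state-action pair terminates with probability at most $\tau$, and every policy ever terminates with probability at most $\tau$. In that case $\phi$ is also $(0,2\tau)$-approximate model irrelevant in the sense of [1], and Eq. (1) gives
$$p\,V^*\le J_R(p)\le(p+\tau)V^*.\tag{2}$$

**Objective.** The expert knows $M$ and replaces $R$ by a reward $\widehat R$ that stays fixed during training. We formalize the two goals of [1] as follows.

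1. *Preserving optimality.* We call $\widehat R$ *faithful* if $\pi^*$ is optimal under $\widehat R$ from every state. Potential-based shaping is faithful, and so is every reward that meets the first objective of [1] with $\epsilon_{\rm opt}=0$. Let $w(s)\ge0$ be the action gap at $s$ under a faithful $\widehat R$. The performance difference identity [16] gives
$$J_{\widehat R}(1)-J_{\widehat R}(p)=(1-p)\sum_{s\in\mathcal S} d_p(s)\,w(s).\tag{3}$$

2. *Enabling learning.* The agent should be able to approach $p=1$ along an *ascent path*. This is a continuous path $(p_t)$ with $J_{\widehat R}(p_{t'})>J_{\widehat R}(p_t)$ whenever $t'>t$ and $p_{t'}\neq p_t$.

Every solution of $\dot p=\rho_tJ_{\widehat R}'(p)$ with $\rho_t\ge0$ is an ascent path. This covers gradient flow and natural gradient flow in any smooth parametrization of $p$. Projected gradient ascent with step size at most $1/\max|J_{\widehat R}''|$ also gives an ascent path after linear interpolation.

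## 3 Our Approach

Section 3.1 describes the obstruction. Section 3.2 builds environments whose landscapes all have a prescribed denominator, and Section 3.3 chooses that denominator.

### 3.1 High-level Ideas

**Definition 1.** A nondegenerate closed interval $I\subseteq[0,1]$ is a *wall* for $\widehat R$ if $J_{\widehat R}$ is not strictly monotone on $I$.

No ascent path visits both endpoints of a wall. Otherwise, comparing the times at which it first reaches the points of $I$ during the crossing would show that $J_{\widehat R}$ is strictly monotone there. If $J_{\widehat R}$ is nonconstant, then, being rational, it has both positive and negative derivatives inside every wall.

Making one landscape oscillate is easy. The environment can use the agent's actions as coin flips to simulate a function of $p$, as in a Bernoulli factory [17, 18]. The difficulty is that the expert can reward the simulator's internal states. For example, a state reached after $m$ consecutive correct actions exposes the factor $p^m$, which can be steep enough to override the oscillation.

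We avoid this with de Casteljau's recursion for evaluating polynomials in Bernstein form [19]. We run the recursion as a random walk whose *initial distribution* holds the coefficients. However long the walk is, the probability of each internal state then has degree at most that of the polynomials being evaluated. The last action raises the degree by one and decides whether the walk is repeated. As a result, all landscapes are of the form $P/L$ with $\deg P\le\deg L$, for a denominator $L$ that we control.

### 3.2 Construction of $M$

**Proposition 1.** *Let $\tau\in(0,1]$, and let $\alpha,\beta$ be polynomials of degree less than $n$ that are positive on $[0,1]$. Put*
$$L(p)=\frac{(1-\tau p)\,\alpha(p)+(1-\tau+\tau p)\,\beta(p)}{2-\tau}.\tag{4}$$
*There is a $\tau$-leaky one-cell environment with the following properties.*

*(i) For all $s\in\mathcal S$, $d_p(s)=N_s(p)/L(p)$ with $N_s$ a polynomial of degree less than $n$. Hence every landscape equals $P/L$ for a polynomial $P$ of degree at most $n$.*

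*(ii) If $\tau<1$ and $|\alpha-1|,|\beta-1|<\sigma\le1/4$ on $[0,1]$, then there are constants $c_s>0$ with $|N_s/c_s-1|\le2\sigma$ on $[0,1]$.*

*Proof.* Choose $0<c<\min_{[0,1]}\min(\alpha,\beta)$. Then choose $\kappa>0$ so small that
$$u^0=\kappa(\alpha-c),\qquad u^1=\kappa(\beta-c),\qquad u^\perp=1-u^0-u^1$$
are positive on $[0,1]$. For a *tag* $b\in\{0,1,\perp\}$, write $u^b(p)=\sum_{i<n}e^b_ip^i$. For $m\ge n$, the Bernstein coefficients of $u^b$ are
$$q^b_j=\sum_{i<n}e_i^b\,\frac{j(j-1)\cdots(j-i+1)}{m(m-1)\cdots(m-i+1)},\qquad 0\le j\le m.$$
They satisfy $\sum_bq_j^b=1$, and $\max_j|q_j^b-u^b(j/m)|\to0$ as $m\to\infty$. Fix $m$ so large that they are all positive.

*States and dynamics.* The set $\mathcal S$ consists of an absorbing nonterminal state $\star$ and the triples $(k,j,b)$ with $0\le k\le m$ and $0\le j\le m-k$. Set $\mu_0(0,j,b)=q_j^b/(m+1)$. To *restart* means to draw the next state from $\mu_0$. Under action $a$:

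1. From $(k,j,b)$ with $k<m$, move to $(k+1,j-a,b)$ if this state exists, and restart otherwise.
2. From $(m,0,\perp)$, restart.
3. From $(m,0,b)$ with $b\in\{0,1\}$, move to $\star$ with probability $1-\tau$. With the remaining probability, terminate if $a=b$ and restart otherwise.

Termination requires that the first use of rule 3 does not lead to $\star$. So the environment is $\tau$-leaky.

*Occupancies.* With $\Delta$ the forward difference in $j$, define
$$u^b_{k,j}(p)=\sum_{i=0}^k\binom ki p^i(1-p)^{k-i}q^b_{j+i}=\sum_{i=0}^k\binom ki p^i\,\Delta^iq^b_j .$$
Since $q_j^b$ is a polynomial in $j$ of degree less than $n$, the second expression gives $\deg u^b_{k,j}<n$. The first expression gives
$$u^b_{k+1,j}=(1-p)u^b_{k,j}+p\,u^b_{k,j+1},\qquad \sum_bu^b_{k,j}=1,\qquad u^b_{m,0}=u^b,$$
where the last identity uses the factorial moments of the binomial distribution.

Level $k=0$ is entered only through $\mu_0$, so $d_p(0,j,b)=Zq_j^b$ for some $Z=Z(p)>0$. By induction on $k$,
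$$d_p(k,j,b)=Z\gamma^ku^b_{k,j},\qquad d_p(\star)=Z\,\frac{\gamma^{m+1}(1-\tau)}{1-\gamma}\,(u^0+u^1).\tag{5}$$

*The factor $Z$.* At a level $k<m$, restarts occur from $j=0$ under action $1$ and from $j=m-k$ under action $0$. Summed over tags, their discounted mass is $pZ\gamma^k+(1-p)Z\gamma^k=Z\gamma^k$. At level $m$ it is
$$Z\gamma^m\big[1-(1-\tau p)u^0-(1-\tau+\tau p)u^1\big]=Z\gamma^m\big[1-\kappa(2-\tau)(L-c)\big].$$
The total occupancy $(m+1)Z$ of level $0$ equals $1$ plus $\gamma$ times the total restart mass. Therefore
$$\frac1Z=\sum_{k=1}^{m+1}(1-\gamma^k)+\gamma^{m+1}\kappa(2-\tau)(L-c).$$
By the intermediate value theorem, we can choose $\gamma\in(0,1)$ with $\sum_{k=1}^{m+1}(1-\gamma^k)=\gamma^{m+1}\kappa(2-\tau)c$. Then $Z$ is a positive constant divided by $L$, and (i) follows from Eqs. (5) and (1).

For (ii), take $c=\kappa=1/2$. Then $4u^0$, $4u^1$ and $2u^\perp$ differ from $1$ by less than $2\sigma$ on $[0,1]$. For large $m$, the same bounds hold for their Bernstein coefficients, and hence for the averages $4u^0_{k,j}$, $4u^1_{k,j}$ and $2u^\perp_{k,j}$. Eq. (5) completes the proof. ∎

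To obtain a desired $L$ of degree $n$, take a polynomial $H$ of degree $n-1$ with the same leading coefficient, and set
$$\alpha=L-\frac{1-\tau+\tau p}{\tau}\,H,\qquad \beta=L+\frac{1-\tau p}{\tau}\,H.\tag{6}$$
Both have degree less than $n$, and Eq. (4) holds. On $[0,1]$ both differ from $L$ by at most $|H|/\tau$, so they are positive whenever $|H|<\tau L$.

### 3.3 Construction of $L$

Let $\mathcal T_n$ be the Chebyshev polynomial, defined by $\mathcal T_n(\cos\theta)=\cos n\theta$. We first place its oscillations inside the desired wall.

**Theorem 1.** *For every nondegenerate closed interval $I\subseteq[0,1]$ and every $\tau\in(0,1)$, there is a $\tau$-leaky one-cell environment in which $I$ is a wall for every reward. In particular, for every $\epsilon\in(0,1)$:*

*(a) There is an $\epsilon$-leaky environment in which, for every $\widehat R$, every ascent path with $p_0\le1/2$ satisfies $J_R(p_t)\le(1/2+\epsilon)V^*$ at all times.*

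*(b) There is an $\epsilon$-leaky environment in which every landscape $J_{\widehat R}$ has a local maximizer $p$ with $J_R(p)\le\epsilon V^*$.*

*Proof.* Write $I=[\bar p-\frac54\ell,\ \bar p+\frac54\ell]$ and $z=(p-\bar p)/\ell$. Choose an integer $r>4/(\ell\tau)^2$, put $C=1+2^r\sqrt r$, and choose an even $n>16C(C+1)$. Lemma 1 in the Appendix gives a polynomial $h$ of degree $n-1$, with the same leading coefficient as $\mathcal T_n$, such that $|h|\le\frac2{\sqrt r}(\mathcal T_n+C)$ on $\mathbb R$. Set
$$L(p)=\mathcal T_n(z)+C,\qquad H(p)=h(z)/\ell .$$
These have the same leading coefficient in $p$, and $|H|\le 2L/(\ell\sqrt r)<\tau L$. By Eq. (6) and Proposition 1, there is a $\tau$-leaky environment whose landscapes all have the form $P(z)/(\mathcal T_n(z)+C)$ with $\deg P\le n$. By Lemma 2, such a function is constant if it is monotone for $z\in[-\frac54,\frac54]$. So $I$ is a wall for every reward.

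For (a), take $I=[\frac12,\frac12+\frac\epsilon2]$ and $\tau=\frac\epsilon2$, and apply Eq. (2).

For (b), take $I=[0,\frac\epsilon2]$ and $\tau=\frac\epsilon2$. If $J_{\widehat R}$ is constant, use $p=0$. Otherwise $J_{\widehat R}'(p')<0$ at some interior point $p'$ of $I$, and a maximizer on $[0,p']$ is a local maximizer on $[0,1]$. Eq. (2) applies again. ∎

For faithful rewards, Eq. (3) rules out cancellation between states. A small oscillation spread over $[0,1]$ then creates walls everywhere.

**Theorem 2.** *For all $\epsilon,\tau\in(0,1)$, there is a $\tau$-leaky one-cell environment in which every interval of length $\epsilon$ is a wall for every faithful reward. Under such a reward, every ascent path satisfies $|p_t-p_0|<\epsilon$. Both conclusions persist under all sufficiently small perturbations of $(T,\mu_0,\gamma)$.*

*Proof.* Choose finitely many nondegenerate closed intervals $I_i\subset(0,1)$ such that every subinterval of $[0,1]$ of length $\epsilon$ contains one of them. Let $p_{\max}<1$ be their largest endpoint. Put $z=2p-1$ and $K=11/\tau$. Let $\delta>0$ be the smallest of the constants that Lemma 3 gives for $K$ and the images of the $I_i$ in the variable $z$. Fix
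$$0<\eta\le\min\Big\{\frac\tau{20},\frac\delta{2K}\Big\},\qquad B=\frac{4}{\eta(1-p_{\max})},$$
and take $n\ge2$ large enough for Lemma 3 to apply with this $B$ on every interval. Set
$$L=1+\eta\,\mathcal T_n(z),\qquad H=4\eta\,\mathcal T_{n-1}(z).$$
Their leading coefficients in $p$ agree. The polynomials in Eq. (6) satisfy $|\alpha-1|,|\beta-1|<\sigma:=5\eta/\tau\le1/4$, so both parts of Proposition 1 apply.

Let $w\ge0$ be any nonzero vector, scaled so that $\sum_sc_sw(s)=1$. Then
$$f(p):=\sum_sd_p(s)w(s)=\frac{1+\eta U(z)}{L},\qquad \deg U<n,\quad |U|\le\frac{10}\tau\ \text{ on }[-1,1].$$
In particular $0\le f\le2$. Put $D=\mathcal T_n-U$ and $g=(1-f)/\eta=D/L$. Then
$$|D|\le K,\qquad |D-g|=|D|\,\frac{|L-1|}{L}\le2K\eta\le\delta .$$

Suppose that $(1-p)f$ is monotone on some $I_i$. On this interval, $f$ is the product of two nonnegative monotone functions bounded by $2$ and $1/(1-p_{\max})$. So $f$ has total variation at most $4/(1-p_{\max})$ there, and $g$ has total variation at most $B$. This contradicts Lemma 3.

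Hence, for every $w$ in the probability simplex, the function
$$F_w(p)=\frac{\partial}{\partial p}\Big[(1-p)\sum_sd_p(s)w(s)\Big]$$
takes both signs on every $I_i$. By compactness,
$$\min_w\max_{p\in I_i}F_w(p)>0>\max_w\min_{p\in I_i}F_w(p).$$
These finitely many quantities are continuous in $(T,\mu_0,\gamma)$, so the inequalities hold in a neighborhood of our environment. Throughout that neighborhood, Eq. (3) shows that the landscape of a faithful reward is either constant ($w=0$) or non-monotone on every $I_i$. ∎

## 4 Practical Considerations

We now examine what remains possible for the expert, and how far the negative results reach.

**Unfaithful Rewards.** Theorem 1 gives one wall in a specially chosen environment. Theorem 2 gives many walls in an open set of environments, but only for faithful rewards. Both differences are necessary.

**Theorem 3.** *(i) Every one-cell environment has a reward whose landscape is strictly monotone on each side of some point. So two disjoint intervals cannot both be walls for every reward.*

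*(ii) If the vectors $d_p$, $p\in[0,1]$, span $\mathbb R^{\mathcal S}$, then some reward has $J'_{\widehat R}>0$ on $[0,1]$. For fixed $\mathcal S$ and $\gamma$, this condition holds for Lebesgue-almost every $(T,\mu_0)$.*

Together, Theorems 2 and 3 give a positive-measure set of environments in which each of the expert's two goals can be met, but not both. Some rewards guide the agent to $p=1$ from every starting point. Every such reward makes the wrong action strictly optimal at some ground state.

**Shaping the Dynamics.** In a $\tau$-leaky environment, replace every transition to $\dagger$ by a self-loop. This changes each $T(\cdot\mid s,a)$ by at most $2\tau$ in $\ell_1$ and keeps $\pi^*$ uniquely optimal. The landscape of the *original* reward becomes $p/(1-\gamma)$. An arbitrarily small change of dynamics thus achieves what no change of rewards can.

**Time-dependent Rewards.** A reward that depends on the time within an episode can shorten the effective horizon. Shortening the horizon is a familiar idea in reward design [20, 12], and here it suffices for every abstraction.

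**Theorem 4.** *Consider any finite MDP, any abstraction $\phi$, and any deterministic abstract policy $\pi_\phi$. At time $t$, pay $-\xi^t$ if $a_t\ne\pi_\phi(\phi(s_t))$ and $0$ otherwise, where $0<\bar\gamma:=\gamma\xi<1/2$. The resulting return $J$ satisfies, at every stochastic abstract policy $\pi$,*
$$\langle\nabla J(\pi),\pi_\phi-\pi\rangle\ge\frac{1-2\bar\gamma}{1-\bar\gamma}\big(J(\pi_\phi)-J(\pi)\big).$$

Thus all stationary points are global maxima. When $\gamma<1/2$, we may take $\xi=1$, so a Markov reward is enough. Theorems 3 and 4 are proved in the Appendix.

**Larger Discounts and More Cells.** Theorems 1 and 2 also hold for every discount $\gamma'$ above the constructed $\gamma$. Let the process follow $T$ with probability $\theta$ and stay in place otherwise, where $\theta\gamma'/(1-\gamma'+\theta\gamma')=\gamma$. This multiplies $d_p$ by a constant.

For $k$ nonterminal cells, start in one of $k$ disjoint copies, chosen uniformly, and give each copy its own cell. Every landscape is then an average of one-cell landscapes in separate variables. Under gradient flow with separate parameters for each cell, the theorems hold in every coordinate.

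**Scope.** Our environments are large, and the local optima can be shallow. We make no claim about agents that take large or noisy steps, observe the ground state, or learn by value iteration. We also do not cover an expert who changes the reward between policy updates.

## 5 Exact Evaluation on an Example

An experiment cannot test all rewards, so we give an instance that can be checked by hand.

### 5.1 Environment Details

Let $\tau=1$ and $z=2p-1$, and take
$$\beta=16z^3+12z^2-4z+1,\qquad \alpha=-16z^3+12z^2+4z+1 .$$
For $z\ge0$ we have $\beta\ge12z^2-4z+1>0$. For $-1\le z\le0$ we have $\beta-1=4z(4z-1)(z+1)\ge0$. By symmetry, $\alpha$ is positive as well. Proposition 1 with $n=4$ gives an environment with
$$L=(1-p)\alpha+p\beta=(1+4z^2)^2.$$

### 5.2 Results

Substitute $2z=\tan(\theta/2)$. For $0\le k\le4$,
$$z^k/L=2^{-k}\sin^k(\theta/2)\cos^{4-k}(\theta/2).$$
So every landscape is a trigonometric polynomial of degree at most $2$ in $\theta$, and its $\theta$-derivatives at $0$ and $\pm2\pi/3$ sum to zero. Since $dz/d\theta=(1+4z^2)/4$, every reward satisfies
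$$4J_{\widehat R}'\Big(\frac12-\frac{\sqrt3}4\Big)+J_{\widehat R}'\Big(\frac12\Big)+4J_{\widehat R}'\Big(\frac12+\frac{\sqrt3}4\Big)=0.$$
A reward that pushes the uniform policy towards the optimum must therefore push the policy $p\approx0.067$ or the policy $p\approx0.933$ away from it.

## 6 Conclusions

Some local optima belong to the dynamics and the abstraction, and no Markov reward removes them. This can happen even when the abstraction preserves $Q^*$ exactly and the model almost exactly. It gives a rigorous reason to allow changes of dynamics in environment shaping. We leave open whether, with several cells, an open set of dynamics can defeat all rewards, including the unfaithful ones.

## A Auxiliary Lemmas

We use the identity $\mathcal T_k\big(\frac{\zeta+\zeta^{-1}}2\big)=\frac{\zeta^k+\zeta^{-k}}2$ and the fact that $\mathcal T_k$ has leading coefficient $2^{k-1}$ for $k\ge1$.

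**Lemma 1.** *Let $r\ge1$ be an integer, let $n>2r$ be even, and put $C=1+2^r\sqrt r$. The polynomial*
$$h=2\sum_{i=0}^r(-1)^i\binom ri\,\mathcal T_{n-1-2i}$$
*has degree $n-1$ and leading coefficient $2^{n-1}$, and $|h|\le\frac2{\sqrt r}(\mathcal T_n+C)$ on $\mathbb R$.*

*Proof.* The term $i=0$ gives the degree and the leading coefficient. For $|z|\le1$,
$$|h(z)|\le2^{r+1}=\frac2{\sqrt r}(C-1)\le\frac2{\sqrt r}\big(\mathcal T_n(z)+C\big).$$
For $|z|>1$, write $z=(\zeta+\zeta^{-1})/2$ with $\zeta$ real and $0<|\zeta|<1$. The binomial theorem gives
$$h(z)=(1-\zeta^2)^r\big(\zeta^{1-n}+(-1)^r\zeta^{n-1-2r}\big),$$
so $|h(z)|\le2(1-\zeta^2)^r|\zeta|^{1-n}$. Since $n$ is even, $\mathcal T_n(z)\ge|\zeta|^{-n}/2$. Hence
$$\frac{|h(z)|}{\mathcal T_n(z)+C}\le4|\zeta|e^{-r\zeta^2}\le\frac4{\sqrt{2er}}<\frac2{\sqrt r}.\qquad∎$$

The next lemma is in the spirit of the Sturm–Hurwitz principle that a function without low frequencies must oscillate.

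**Lemma 2.** *Let $C>1$, let $n>16C(C+1)$ be even, and let $f=P/(\mathcal T_n+C)$ with $\deg P\le n$. If $f$ is monotone on $[-\frac54,\frac54]$, then it is constant.*

*Proof.* Put $\nu=|f(\frac54)-f(-\frac54)|$ and
$$a_k=\frac1\pi\int_0^\pi f(\cos\theta)\cos k\theta\,d\theta,\qquad b_k=\frac1\pi\int_0^\pi P(\cos\theta)\cos k\theta\,d\theta .$$
Subtracting a constant from $f$ preserves its form, so assume $a_0=0$. The total variation of $f$ on $[-1,1]$ is at most $\nu$. Integration by parts therefore gives $|a_k|\le\nu/(\pi k)$ for $k\ge1$.

From $P(\cos\theta)=f(\cos\theta)(\cos n\theta+C)$ we obtain
$$b_k=Ca_k+\tfrac12\big(a_{|n-k|}+a_{n+k}\big).\tag{7}$$
For $k\ge1$, the degree bound gives $b_{n+k}=0$, which means $a_k=-2Ca_{n+k}-a_{2n+k}$. Thus, for all $k\ge0$,
$$|a_k|\le\frac{(2C+\frac12)\nu}{\pi n}\le\frac{C\nu}n .$$
Eq. (7) now yields $|b_k|\le\bar b:=C(C+1)\nu/n$ for all $k$.

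We have $P=b_0+2\sum_{k=1}^nb_k\mathcal T_k$. At $z=\pm\frac54$, we have $|\mathcal T_k|\le2^k$ and $\mathcal T_n\ge2^{n-1}$. So $|P(\pm\frac54)|\le2^{n+2}\bar b$ and $|f(\pm\frac54)|\le8\bar b$. It follows that $\nu\le16C(C+1)\nu/n$, which forces $\nu=0$. Hence the rational function $f$ is constant. ∎

**Lemma 3.** *For every nondegenerate closed interval $I\subset(-1,1)$ and every $K\ge1$, there is $\delta>0$ such that the following holds for every $B>0$ and all $n\ge n_0(I,K,B)$. Let $D=\mathcal T_n-U$, where $\deg U<n$ and $|D|\le K$ on $[-1,1]$. Then no $C^1$ function $g$ on $I$ with total variation at most $B$ satisfies $|D-g|\le\delta$ on $I$.*

*Proof.* We use Runge's theorem [21]: if a compact subset of $\mathbb C$ has connected complement, then every function holomorphic near it is a uniform limit of polynomials on it.

Let $\Theta=\{\theta\in(0,\pi):\cos\theta\in I\}$, and let $E$ be the unit circle with the open arc $\{e^{i\theta}:\theta\in\operatorname{int}\Theta\}$ removed. The compact set $E\cup\{0\}$ has connected complement. Approximate the function that equals $1$ near $0$ and $0$ near $E$, and rescale. This gives a polynomial $\psi$ with $\psi(0)=1$ and $|\psi|\le1/(8K)$ on $E$. Put $\delta=1/(8\max_{|\zeta|=1}|\psi(\zeta)|)\le 1/8$.

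The function $e^{in\theta}D(\cos\theta)$ is a polynomial in $e^{i\theta}$ with constant term $1/2$. Therefore
$$\frac1{2\pi}\int_0^{2\pi}\psi(e^{i\theta})\,e^{in\theta}D(\cos\theta)\,d\theta=\frac12 .$$
The part outside $\Theta$ contributes at most $1/8$ in absolute value. If $g$ exists, replacing $D$ by $g$ on $\Theta$ changes the left side by at most $1/8$.

On $\Theta$, the function $\psi(e^{i\theta})g(\cos\theta)$ has supremum and total variation bounded in terms of $\psi$, $K$ and $B$ alone. By integration by parts, its integral against $e^{in\theta}/(2\pi)$ is $O(1/n)$, uniformly in $U$ and $g$. For large $n$ it is at most $1/8$ in absolute value. This gives $1/2\le3/8$, a contradiction. ∎

**Proof of Theorem 3.** Put $F=(\mathrm{Id}-A_0)^{-1}$ and $G=(\mathrm{Id}-A_1)F$. The definition of $d_p$ gives
$$d_p\big[(1-p)\,\mathrm{Id}+pG\big]=d_0,\tag{8}$$
and the matrix in brackets is invertible for $p\in[0,1]$.

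We prove (ii) first. The entry $F_{s's}$ is the discounted number of visits to $s$ from $s'$ under action $0$. Conditioning on the first visit gives $F_{s's}\le F_{ss}$. The rows of $A_1$ sum to at most $\gamma$, so $G_{ss}\ge(1-\gamma)F_{ss}>0$. Thus $G$ has positive trace, and some eigenvalue $\lambda$ has $\operatorname{Re}\lambda>0$.

Let $Gv=\lambda v$ with $v\ne0$. By Eq. (8), $(1-p+p\lambda)\,d_pv=d_0v$. Since the $d_p$ span, $d_0v\ne0$, and we may normalize $v$ so that
$$d_pv=\frac1{1-p+p\lambda}.\tag{9}$$
Set $\widehat R(s,1)=\operatorname{Re}(\lambda v_s)$, and let all other rewards be zero. Then
$$J_{\widehat R}(p)=\operatorname{Re}\frac{\lambda p}{1-p+p\lambda},\qquad J_{\widehat R}'(p)=\operatorname{Re}\frac{\lambda}{(1-p+p\lambda)^2}.$$
The argument of $1-p+p\lambda$ lies between $0$ and $\arg\lambda$. So the last fraction has argument at most $|\arg\lambda|<\pi/2$ in absolute value, and $J'_{\widehat R}>0$.

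For genericity, fix $|\mathcal S|$ distinct points $p_i\in(0,1)$. The determinant of $(d_{p_i}(s))_{i,s}$ is a rational function of $(T,\mu_0)$. Take $\mu_0$ uniform, $A_0=0$, and $A_1$ diagonal with distinct entries $x_s\in(0,\gamma)$. The matrix is then proportional to the nonsingular Cauchy-type matrix $\big(1/(1-p_ix_s)\big)$. So the determinant is not identically zero, and it vanishes only on a null set.

For (i), let $W$ be the complex span of the row vectors $d_0G^k$, $k\ge0$. It is invariant under right multiplication by $G$, and it contains every $d_p$ by Eq. (8). An eigenvector of the dual map gives $\lambda\in\mathbb C$ and a column vector $v$, not annihilating $W$, with $xGv=\lambda xv$ for all $x\in W$. Since $d_0G^kv=\lambda^kd_0v$, we have $d_0v\neq0$. After normalization, Eq. (9) again holds on $[0,1]$, and its denominator does not vanish there.

If $\lambda$ is real, it must therefore be positive, and the reward above has $J'_{\widehat R}>0$. Otherwise, take $\widehat R(s,a)=\operatorname{Im}\big((\lambda-1)v_s\big)$ and $\widehat R(\dagger)=0$. This gives
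$$J_{\widehat R}(p)=\frac{\operatorname{Im}\lambda}{|1+p(\lambda-1)|^2}.$$
The denominator is a positive, strictly convex quadratic, so $J_{\widehat R}$ is strictly monotone on each side of its vertex. ∎

**Proof of Theorem 4.** Write $a_s^*=\pi_\phi(\phi(s))$. The function $J$ is the $\bar\gamma$-discounted return of the reward $-\mathbf 1\{a\ne a_s^*\}$. All values of this problem lie in $[-1/(1-\bar\gamma),0]$. Hence, for $a\ne a^*_s$,
$$Q^\pi(s,a_s^*)-Q^\pi(s,a)\ge1-\frac{\bar\gamma}{1-\bar\gamma}=\frac{1-2\bar\gamma}{1-\bar\gamma}.$$
Let $\bar d_\pi$ be the $\bar\gamma$-discounted occupancy of $\pi$. The policy gradient formula gives
$$\langle\nabla J(\pi),\pi_\phi-\pi\rangle=\sum_s\bar d_\pi(s)\sum_{a\ne a_s^*}\pi(a\mid\phi(s))\big[Q^\pi(s,a_s^*)-Q^\pi(s,a)\big].$$
The claim follows because $\sum_s\bar d_\pi(s)\sum_{a\neq a_s^*}\pi(a\mid\phi(s))=-J(\pi)$ and $J(\pi_\phi)=0$. ∎
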